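# The Exact Boundary of Model-Free Feature Screening for Discriminant Analysis With Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how weak a predictor can be, as measured by the mean variance (MV) index of Cui, Li, and Zhong (2015), and still be found by feature screening. The response has $R$ classes, at most $s$ of the $p$ continuous predictors are active, and fewer than $d$ predictors independent of the response may be retained. We assume that every expected class size diverges, that $\log p=o(n)$, that $p/d\to\infty$, and that $s\le p/2$. For the lower bound, we also assume that the expected number of observations outside the largest class is of larger order than $\log p$. We show that the critical value of the index is $\rho/n$, leading constant included, where $\rho$ is an explicit function of $R$, $\log(p/d)$, and $\log s$. Above this boundary, a rank procedure succeeds without moment conditions and without knowing $s$. Below it, every procedure fails in the worst case. We also sharpen the sure screening theorem for the original MV procedure, and prove that this procedure misses the boundary when $R$, $\log(p/d)$, and $\log s$ grow proportionally.

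**KEY WORDS:** Cramér–von Mises distance; Diverging number of classes; Minimax boundary; Sure screening property.

## 1. INTRODUCTION

Marginal screening is a standard first step in the analysis of ultrahigh dimensional data. Fan and Lv (2008) introduced the sure screening property for linear models. Model-free procedures followed, including distance correlation screening (Li, Zhong, and Zhu 2012) and the Kolmogorov filter (Mai and Zou 2013). For a response with $R$ classes, Cui, Li, and Zhong (2015) proposed MV-SIS, which ranks predictors by the MV index. Their Theorem 2.1 assumes class probabilities of order $1/R$, $R=O(n^\kappa)$, and active indices of order at least $n^{-\tau}$. It permits $\log p=O(n^\alpha)$ for $\alpha<1-2\tau-\kappa$. Thus the index must exceed roughly $\{R\log(np)/n\}^{1/2}$.

Later work modified or extended the marginal utility (Cheng et al. 2017; Yan et al. 2018; He, Ma, and Xu 2019; Sang and Dang 2023). Jha et al. (2026) gave finite-sample recovery bounds for a several-sample Kolmogorov–Smirnov screen in terms of the smallest class size. These articles give sufficient conditions for particular procedures. Cui and Zhong (2018) derived the null limit of the MV statistic for fixed and slowly diverging $R$, but screening requires probabilities far in the tail.

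Sharp results are known in Gaussian models. Exact selection boundaries were obtained by Butucea et al. (2018) for normal means and by Butucea and Stepanova (2017) for additive white noise models. Abramovich and Pensky (2019) studied feature selection with many Gaussian classes. Closest to our setting, Moryoussef and Kipnis (2026) found a new phase transition for classification when the number of classes is proportional to $\log p$. Their model has balanced Gaussian classes that differ only in their means. To our knowledge, the exact screening boundary for arbitrary class distributions and a diverging number of classes has not been determined.

In this article, we determine this boundary for the MV index. Let $L=\log(p/d)$, $M=\log s$, and $h=\sqrt L+\sqrt M$. Under Conditions (C1)–(C3) below, which do not require balanced classes, the critical index is $\rho(R,L,M)/n$ with $\rho$ given in (2.2). It satisfies

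$$\rho\sim \frac{2h^2}{\pi^2}\quad\text{if }R\ll h^2,\qquad \rho\sim h\sqrt{\frac{2R}{45}}\quad\text{if }R\gg h^2,$$

and (2.2) describes the whole transition between these forms. In the setting of Cui, Li, and Zhong (2015), their range $\alpha<1-2\tau-\kappa$ becomes $\alpha<\min(1-\tau,\,2-2\tau-\kappa)$, and this cannot be enlarged. MV-SIS with a suitable cutoff reaches the boundary when $M=o(L)$ and a bias term is negligible. It provably does not when $R$, $L$, and $M$ grow proportionally, so a new statistic is needed.

Section 2 gives the boundary, the procedure, and the theorems. Section 3 works out examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. A MINIMAX FEATURE SCREENING PROCEDURE

### 2.1 A Boundary Based on the Cramér–von Mises Law

Let $Y\in\{1,\dots,R\}$, $R\ge2$, have class probabilities $p_r>0$. Let $X$ have continuous distribution function $F$, and let $F_r$ be its distribution function given $Y=r$. The MV index is

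$$\mathrm{MV}(X|Y)=\sum_{r=1}^R p_r\int\{F_r(x)-F(x)\}^2\,dF(x).$$

It vanishes exactly when $X$ and $Y$ are independent. We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. Write $\omega_k=\mathrm{MV}(X_k|Y)$, and let $\hat\omega_k$ be the same expression computed from empirical distributions, with empty classes omitted.

Let $\mathcal D$ index the active predictors, on which the conditional law of $Y$ depends, and let $\mathcal N=\{k:\omega_k=0\}$. For $\delta>0$, let $\mathcal P(s,\delta)$ contain all joint laws with the given class probabilities, continuous marginals for the predictors, $|\mathcal D|\le s$, and $\min_{k\in\mathcal D}\omega_k\ge\delta$. Dependence among predictors is unrestricted. A selected set $\hat{\mathcal D}$ *succeeds* if

$$\mathcal D\subseteq\hat{\mathcal D}\quad\text{and}\quad|\hat{\mathcal D}\cap\mathcal N|<d. \tag{2.1}$$

The second requirement excludes the trivial rule that retains everything. If every inactive predictor is independent of $Y$, success gives a model of size less than $s+d$, and $d=1$ means exact recovery.

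Put $\lambda_j=(\pi j)^{-2}$ and, for $0\le t<\pi^2/2$,

$$\Lambda(t)=-\frac12\sum_{j\ge1}\log(1-2t\lambda_j)=\frac12\log\frac{\sqrt{2t}}{\sin\sqrt{2t}}.$$

This is the cumulant generating function of the limiting Cramér–von Mises law (Anderson and Darling 1952). Define

$$\Gamma(a,b)=\frac{\Lambda(b)-\Lambda(a)}{b-a}-\frac{\Lambda(a)}{a},\qquad \Phi_{a,b}(R,L,M)=\frac{L}{b-a}+\frac Ma+R\,\Gamma(a,b),$$

$$\rho(R,L,M)=\inf_{0<a<b<\pi^2/2}\Phi_{a,b}(R,L,M). \tag{2.2}$$

**Proposition 2.1.** Let $h=\sqrt L+\sqrt M$.

1. The function $\rho$ is nondecreasing, homogeneous of degree one, and continuous on $[0,\infty)^3$.
2. For an absolute constant $C$, $\max\{2h^2/\pi^2,\,h\sqrt{2R/45}\}\le\rho\le C(h^2+h\sqrt R)$. Moreover, $\rho\sim2h^2/\pi^2$ if $R/h^2\to0$, and $\rho\sim h\sqrt{2R/45}$ if $R/h^2\to\infty$.
3. $\rho(R,L,0)=\inf_{0<b<\pi^2/2}[L+R\{\Lambda(b)-b/6\}]/b$.

From now on $L=\log(p/d)$, $M=\log s$, and $\rho=\rho(R,L,M)$. The integers $R,p,s,d$ and the class probabilities may depend on $n$.

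### 2.2 Sure Independence Screening at the Boundary

Our procedure treats each predictor separately. Its tuning constants are $\eta,\gamma,B,C_\eta>0$, an integer $K$, and a finite set $\mathcal G$ of pairs $0<a<b<\pi^2/2$. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$.

Set aside a pilot sample of $n_0=\lceil\eta n\rceil$ observations. Among the other $n_1=n-n_0$, let $m_r$ belong to class $r$. For each of these observations, let $\hat U_i$ be the fraction of pilot values below $X_i$, and assign the observation to bin $j(i)=\min(K,\lfloor K\hat U_i\rfloor+1)$. Let $\chi_j$ be the uniform distribution function on $[(j-1)/K,j/K]$, and put

$$\xi_i(u)=I\{\hat U_i<u\},\qquad \zeta_i=\xi_i-\chi_{j(i)}.$$

With $\bar\xi$ the average of the $\xi_i$, define

$$V(\xi)=\sum_{r:\,m_r\ge2}\frac1{m_r-1}\sum_{i\ne i':\,Y_i=Y_{i'}=r}\langle\xi_i-\bar\xi,\ \xi_{i'}-\bar\xi\rangle,$$

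and define $V(\zeta)$ likewise. The first is a debiased MV statistic. The second measures dependence inside the bins.

For $v\in\mathbb R^K$ with zero sum, let $\|v\|_*=\|\sum_jv_j\chi_j\|$. Write $\|v\|_*^2=Kv^{\mathrm T}Av$, where $A$ is a symmetric operator on the zero-sum subspace, and put $\Lambda_K(t)=-\frac12\log\det(I-2tA)$. For a class of size $m$ with bin proportions $\hat P$, and a probability vector $q$, let $Z=\sqrt{mK}(\hat P-q)$ and

$$Q=Z^{\mathrm T}A(I-2aA)^{-1}Z,\qquad G=m\,\mathrm{KL}(\hat P\|q),\qquad g=\max(Q,\ \psi G-B).$$

Here KL is the Kullback–Leibler divergence, $\psi=2/(b+\pi^2/2-2a)$, and $g=0$ for an empty class. Let $T(q)$ be the sum of $g$ over the classes. With $e_n=(\log p/n)^{1/4}$, set

$$T_{a,b}=\min_{q\in\mathcal B}T(q),\qquad \mathcal B=\{q:\max_j|q_j-1/K|\le2e_n\}.$$

This is a convex minimization. The form $Q$ replaces each eigenvalue $\lambda$ of the binned MV statistic by $\lambda/(1-2a\lambda)$. The term $\psi G-B$ takes over for a class that is far from $q$. Altering the tails of a quadratic statistic to obtain a sharp constant is an idea used by Gupta and Price (2022) in uniformity testing.

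Let $L'=L+\sqrt L$. We retain the predictor if at least one of the following holds:

$$V(\xi)>(\sqrt{2/45}+\eta)\sqrt{RL'}+C_\eta L', \tag{2.3}$$

$$V(\zeta)>\eta(\sqrt{RL'}+L'), \tag{2.4}$$

$$T_{a,b}>t_{a,b}:=\frac{L'+R\{\Lambda_K(b)-\Lambda_K(a)+2\gamma\}}{b-a}\quad\text{for some }(a,b)\in\mathcal G. \tag{2.5}$$

We call this tail-corrected MV screening, or TMV-SIS. It uses only ranks and labels, and does not involve $s$, $\delta$, or the class probabilities. We study it under the following conditions.

- **(C1)** $n\min_rp_r\to\infty$.
- **(C2)** $1\le s\le p/2$, $d\ge1$, $p/d\to\infty$, and $\log p=o(n)$.
- **(C3)** $\log p=o\{n(1-\max_rp_r)\}$.

Condition (C1) allows any $R=o(n)$ and very unequal classes. Condition (C3) prevents one class from holding almost all the data, and is used only for the lower bound. The balance assumption of Cui, Li, and Zhong (2015), with $\kappa<1$ and $\log p=o(n)$, implies both.

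**Theorem 2.1 (Sure Screening Property).** Assume (C1) and (C2), and fix $\epsilon\in(0,1)$. The tuning constants can be chosen, depending only on $\epsilon$, so that whenever $n\delta\ge(1+\epsilon)\rho$, TMV-SIS satisfies

$$\inf_{\mathcal P(s,\delta)}\mathbb P(\hat{\mathcal D}\text{ succeeds})\to1.$$

**Theorem 2.2 (Minimax Lower Bound).** Assume (C1)–(C3), and fix $\epsilon\in(0,1)$. If $n\delta\le(1-\epsilon)\rho$, then

$$\sup_{\hat{\mathcal D}}\ \inf_{\mathcal P(s,\delta)}\mathbb P(\hat{\mathcal D}\text{ succeeds})\to0.$$

The supremum is over all procedures, marginal or not, including those that know $s$, $\delta$, and the class probabilities.

### 2.3 The Performance of MV-SIS

We now return to the original statistic $\hat\omega_k$. Let $R^+$ be the number of nonempty classes in the full sample. Put $\rho_0=\rho(R,L,0)$ and $\Xi=\sum_r(np_r)^{-1}$, and consider

$$\hat{\mathcal D}_{\mathrm{MV}}=\Big\{k:\ \frac{n^2}{n+1}\hat\omega_k-\frac{R^+-1}{6}>\Big(1+\frac\epsilon2\Big)\rho_0\Big\}.$$

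**Theorem 2.3 (Sure Screening by MV-SIS).** Assume (C1) and (C2), and fix $\epsilon\in(0,1)$. There are positive constants $C,c$, depending only on $\epsilon$, with the following property. If $n\delta\ge(1+\epsilon)\rho_0+C\Xi$, then, for large $n$ and uniformly over $\mathcal P(s,\delta)$,

$$\mathbb P(\mathcal D\subseteq\hat{\mathcal D}_{\mathrm{MV}})\ge1-Cs\exp\{-c\min(n\delta,\ n^2\delta^2/R)\}, \tag{2.6}$$

and $\mathbb P(|\hat{\mathcal D}_{\mathrm{MV}}\cap\mathcal N|\ge d)\to0$.

The corresponding exponent in Cui, Li, and Zhong (2015) is of order $n\delta^2/R$. The minimum in (2.6) is at least a constant multiple of $L$. Hence MV-SIS attains the exact boundary when $M=o(L)$ and $\Xi=o(\rho)$. The latter holds, for example, for balanced classes with $R=O(n^{2/3})$. The next theorem shows that a restriction on $M$ is needed.

**Theorem 2.4 (Suboptimality of MV-SIS).** Assume (C1) and (C2), and let $L/R$ and $M/R$ have finite positive limits. There is an $\epsilon_0>0$ with the following property. If $n\delta\le(1+\epsilon_0)\rho$, then every rule that retains the predictors with the largest $\hat\omega_k$, with any data-dependent cutoff, has $\inf_{\mathcal P(s,\delta)}\mathbb P(\hat{\mathcal D}\text{ succeeds})\to0$.

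## 3. EXAMPLES

**Example 3.1 (Polynomial Scales).** Let $p_r\asymp1/R$, $R\asymp n^\kappa$ with $0\le\kappa<1$, $\delta\asymp n^{-\tau}$, $\log p\asymp n^\alpha$ with $0<\alpha<1$, and $d\le n$. Then $\rho\asymp n^\alpha+n^{(\alpha+\kappa)/2}$. Screening is possible if

$$\alpha<\min(1-\tau,\ 2-2\tau-\kappa),$$

and impossible if the inequality is reversed. MV-SIS covers this range when $\tau<2-2\kappa$. For $\kappa=1/2$ and $\tau=1/4$, the earlier range $\alpha<1-2\tau-\kappa$ is empty, whereas the correct range is $\alpha<3/4$.

**Example 3.2 (The Transition Region).** Let $s=1$ and write $y=\sqrt{2b}\in(0,\pi)$. Minimizing in Proposition 2.1(3) gives the curve

$$\frac LR=\frac{1-y\cot y}{4}-\frac12\log\frac{y}{\sin y},\qquad \frac\rho R=\frac{1-y\cot y}{2y^2}-\frac16.$$

At $y=3\pi/4$, we have $L/R\approx0.237$ and $\rho/R\approx0.136$. The two limiting forms in Proposition 2.1(2) give $0.048$ and $0.103$, so neither is accurate here.

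## 4. DISCUSSION

We have found the exact signal level at which sure screening by the MV index becomes possible under (C1)–(C3). The results are first-order asymptotics. The tuning constants of TMV-SIS come partly from compactness arguments, and we have not studied its finite-sample performance. As is usual in marginal screening, (2.1) does not restrict the selection of inactive predictors that are marginally dependent on $Y$. We do not treat bounded expected class sizes or $\log p\asymp n$.

## APPENDIX

Write $H=L+M$, so that $H\asymp h^2$ and $\rho\ge2H/\pi^2$. Constants $C,c$ may depend on fixed tuning parameters, but not on $n$ or on the law of the data. Some symbols from Section 3 are reused locally.

**Proof of Proposition 2.1.** We have $\Lambda(t)=\sum_kc_kt^k$ with $c_k=2^{k-1}k^{-1}\sum_j\lambda_j^k$. In particular, $c_1=1/6$ and $c_2=1/90$. Therefore

$$\Gamma(a,b)=\sum_{k\ge2}c_k\sum_{i=1}^{k-1}a^{k-1-i}b^i. \tag{A.1}$$

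So $\Gamma$ extends continuously to $0\le a\le b<\pi^2/2$, and increases in $a$, in $b$, and in each $\lambda_j$. Also $\Gamma(0,b)=\Lambda(b)/b-1/6$, which diverges as $b\to\pi^2/2$. Letting $a\to0$ gives (3).

Monotonicity and homogeneity are immediate, and together they give lower semicontinuity. An infimum of continuous functions is upper semicontinuous, which proves (1).

For (2), note that $\inf_a\{L/(b-a)+M/a\}=h^2/b$ and $b/90\le\Gamma(a,b)\le\Gamma(b,b)=b/90+O(b^2)$. The lower bounds follow. For the upper bounds, take $b=\min(1,h\sqrt{90/R})$, or let $b\uparrow\pi^2/2$ slowly when $R/h^2\to0$. □

Besides the inequalities of Hoeffding, Bernstein, and Chernoff, we use three published results.

**Lemma A.1.**

(a) (Pinelis 1994.) If $\xi_1,\dots,\xi_m$ are independent centered elements of a separable Hilbert space with $\|\xi_i\|\le\sigma$, then $\mathbb P(\|\sum_i\xi_i\|^2\ge2m\sigma^2x)\le2e^{-x}$.

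(b) (Agrawal 2020.) If $\hat P$ is the empirical distribution of $m$ draws from a law $P$ on $K$ points, then $E\exp\{tm\,\mathrm{KL}(\hat P\|P)\}\le(1-t)^{-(K-1)}$ for $0\le t<1$.

(c) (Massart 1990.) An empirical distribution function based on $m$ draws satisfies $\mathbb P(\sup|\hat F-F|>t)\le2e^{-2mt^2}$.

The next lemma gives the global inequality behind the constant $\pi^2/2$. Its Kullback–Leibler case is a known transport inequality of the type in Otto and Villani (2000). See Jourdain (2012) for the chi-square analogue, and Nikitin (1995) for the same constant in Bahadur efficiency.

**Lemma A.2.** Let $f$ be a bounded density on $[0,1]$, and put $D(u)=\int_0^uf-u$. For $0<\alpha<1$,

$$1-\int f^\alpha\ge\frac{\pi^2}{2}\alpha(1-\alpha)\|D\|^2,\qquad\text{and}\qquad\int f\log f\ge\frac{\pi^2}2\|D\|^2.$$

*Proof.* For $0<t<1$, the map $w=u+tD(u)$ is an increasing bi-Lipschitz bijection of $[0,1]$. Since $D(0)=D(1)=0$, we have $\int D^2\,dw=\|D\|^2$. Wirtinger's inequality in the variable $w$ gives

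$$\pi^2\|D\|^2\le\int\Big(\frac{dD}{dw}\Big)^2dw=\int\frac{(f-1)^2}{1+t(f-1)}\,du.$$

Subtracting the tangent at $x=1$ in the formula $x^\alpha=\pi^{-1}\sin(\pi\alpha)\int_0^\infty xy^{\alpha-1}(x+y)^{-1}dy$, and setting $t=1/(1+y)$, yields

$$1+\alpha(x-1)-x^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^1\frac{(x-1)^2}{1+t(x-1)}\,t^{1-\alpha}(1-t)^\alpha\,dt.$$

The mixing measure has mass $\alpha(1-\alpha)/2$. Put $x=f(u)$ and integrate to obtain the first claim. Divide by $1-\alpha$ and let $\alpha\to1$ for the second. □

For a sample of size $n'\asymp n$ with class counts $m_r$, Condition (C1) gives $E(1+m_r)^{-1}\to0$ and $E\{(1-\eta)n'p_r-m_r\}_+\to0$, uniformly in $r$. By Markov's inequality, there is an event $\mathcal E$, depending only on the labels, with $\mathbb P(\mathcal E)\to1$, on which

$$\sum_r(1+m_r)^{-1}=o(R),\qquad\sum_r\{(1-\eta)n'p_r-m_r\}_+=o(R). \tag{A.2}$$

This event is common to all predictors, so it does not enter union bounds.

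**Lemma A.3.** Assume (C1). Let $(\xi_i,Y_i)$, $i\le n'$, be iid with $\|\xi_i-E\xi_i\|\le1$. Put $\nu_r=E(\xi_i|Y_i=r)-E\xi_i$, and let $\Sigma_r$ be the covariance operator in class $r$. Define

$$\Omega=n'\sum_rp_r\|\nu_r\|^2,\qquad v=\sum_{r:\,m_r\ge2}\frac{2m_r}{m_r-1}\|\Sigma_r\|_{\mathrm{HS}}^2\le4R.$$

For each $\eta>0$ there is a $C_\eta$ such that, for large $n$ and all $x\ge1$, with probability at least $1-Ce^{-x}$,

$$|V(\xi)-\Omega|\le\eta\Omega+\sqrt{2vx}+\eta\sqrt{Rx}+C_\eta x.$$

*Proof.* Assume $E\xi_i=0$, and put $\mu=n'\min_rp_r$. Deleting $\bar\xi$ from the definition of $V(\xi)$ changes it by at most $2n'\|\bar\xi\|^2+2R\|\bar\xi\|$, where the second term comes from classes of size one. Since $R\mu\le n'$, Lemma A.1(a) bounds this change by $C(x+\sqrt{Rx/\mu})$, outside probability $2e^{-x}$.

Let $S_r=\sum_{Y_i=r}(\xi_i-\nu_r)$. The term of a class with $m_r\ge2$ now equals

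$$m_r\|\nu_r\|^2+2\langle\nu_r,S_r\rangle+V_r^0,\qquad V_r^0=\frac{\|S_r\|^2-\sum_{Y_i=r}\|\xi_i-\nu_r\|^2}{m_r-1}.$$

The first parts sum to $\sum_i\|\nu_{Y_i}\|^2$, up to an error of at most $\sum_r\|\nu_r\|^2\le\Omega/\mu$. Apply Bernstein's inequality to this sum, and Hoeffding's inequality, given the labels, to the linear parts. Together these parts are within $\Omega/\mu+C(\sqrt{\Omega x}+x)$ of $\Omega$, outside probability $Ce^{-x}$.

Given the labels, the $V_r^0$ are independent and centered, and their variances sum to $v$. They are uniformly subexponential by Lemma A.1(a). Thus, for $|t|\le t_\eta$,

$$\log E\exp\Big(t\sum_rV_r^0\Big)\le \frac{t^2v}{2}+CR|t|^3\le \frac{t^2}{2}\Big(v+\frac{\eta^2R}{8}\Big).$$

Chernoff's bound gives $|\sum_rV_r^0|\le\sqrt{2vx}+\eta\sqrt{Rx}/2+x/t_\eta$, outside probability $2e^{-x}$. Adding the bounds proves the lemma. □

The form $f\mapsto\|\int_0^\cdot f\|^2$ on mean-zero functions has eigenvalues $\lambda_j$, with eigenfunctions $\phi_j(u)=\sqrt2\cos(\pi ju)$. The operator $A$ represents its restriction to step functions, so the $j$th largest eigenvalue of $A$ is at most $\lambda_j$. By (A.1), replacing $\Lambda$ by $\Lambda_K$ cannot increase $\Gamma$.

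**Lemma A.4.** Fix $K$, $0<a<b<\pi^2/2$, and $\gamma>0$. For every sufficiently large $B$, there are $m_0$, $C$, and a neighborhood $\mathcal U$ of the uniform vector such that, for all $q\in\mathcal U$, all $P$, and all $m$,

$$\log E_qe^{(b-a)g}\le\Lambda_K(b)-\Lambda_K(a)+\gamma+CI\{m<m_0\}, \tag{A.3}$$

$$\log E_Pe^{-ag}\le-\Lambda_K(a)-am\|P-q\|_*^2+\gamma+CI\{m<m_0\}. \tag{A.4}$$

The subscript denotes the law from which the $m$ observations are drawn.

*Proof.* Apply Lemma A.2 to the density equal to $P_j/q_j$ on consecutive intervals of lengths $q_j$. For this density, $\|D\|^2\ge K\min_jq_j\,\|P-q\|_*^2$. Hence there is a $c_*$, as close to $\pi^2/2$ as we wish when $\mathcal U$ is small, such that $\mathrm{KL}(P\|q)\ge c_*\|P-q\|_*^2$. Moreover, by Jensen's inequality,

$$\alpha\,\mathrm{KL}(\hat P\|P)+(1-\alpha)\mathrm{KL}(\hat P\|q)\ge-\log\sum_jP_j^\alpha q_j^{1-\alpha}\ge c_*\alpha(1-\alpha)\|P-q\|_*^2. \tag{A.5}$$

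The choice of $\psi$ gives $b-a<1/\psi<\pi^2/2-a$. Therefore $Q\le G/\{c_*(1-2a/\pi^2)\}\le\psi G$. For bounded $m$ both claims are trivial, since $g$ is then bounded.

Under $q$, Lemma A.1(b) shows that $e^{(b-a)\psi G}$ is uniformly integrable. As $m\to\infty$ and $q$ tends to the uniform vector, $Z$ becomes standard normal on the zero-sum subspace. Hence $E_qe^{(b-a)Q}\to e^{\Lambda_K(b)-\Lambda_K(a)}$. Since $E_qe^{(b-a)g}\le E_qe^{(b-a)Q}+Ce^{-(b-a)B}$, a large $B$ gives (A.3).

For $t<1$, take $\alpha=t/(t+a\psi)$ in (A.5). Then

$$tm\,\mathrm{KL}(\hat P\|P)+a\psi G\ge a'm\|P-q\|_*^2,\qquad a'=\frac{c_*ta\psi}{t+a\psi}.$$

Because $1/\psi+a<\pi^2/2$, we can fix $t$ and $c_*$ so that $a'>a$. Lemma A.1(b) now gives $E_Pe^{-ag}\le Ce^{aB}\exp(-a'm\|P-q\|_*^2)$. This proves (A.4) when $m\|P-q\|_*^2$ exceeds a constant.

Otherwise $\vartheta=\sqrt{mK}(P-q)$ is bounded. Along any sequence with $m\to\infty$, $q$ tending to the uniform vector, and $\vartheta$ convergent, $Z-\vartheta$ becomes standard normal. Thus

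$$E_Pe^{-ag}\le E_Pe^{-aQ}=\exp\{-\Lambda_K(a)-a\vartheta^{\mathrm T}A\vartheta+o(1)\}.$$

Since $\vartheta^{\mathrm T}A\vartheta=m\|P-q\|_*^2$, compactness completes the proof. □

**Proof of Theorem 2.1.** Fix a predictor and condition on its pilot sample. Let $\Omega_\xi$, $\Omega_\zeta$, and $\Omega_\chi$ be the values of $\Omega$ in Lemma A.3 for $\xi_i$, $\zeta_i$, and $\chi_{j(i)}$. Put $M'=M+\sqrt L$, and work on $\mathcal E$ with $n'=n_1$.

*Step 1: The pilot sample.* We have $\xi_i(u)=I\{X_i\le X_{(\lceil n_0u\rceil)}\}$, where the order statistics are those of the pilot. Since $ne_n^2\gg\log p$, Lemma A.1(c) gives

$$\sup_u|E\xi_i(u)-u|\le e_n$$

outside probability $o(1/p)$. We assume this holds. Then the vector $q^0$ of pooled bin probabilities lies in $\mathcal B$.

Also, $\Omega_\xi/n_1$ is the pilot average of $w(x)=\sum_rp_r\{F_r(x)-F(x)\}^2$, which has mean $\omega$. Monotonicity of $F_r$ gives $\sup|F_r-F|^3\le3\int(F_r-F)^2dF$, so $\sup w\le(3\omega)^{2/3}$. For an active predictor, Chernoff's bound therefore gives

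$$\Omega_\xi\ge(1-\eta)n_1\omega\ge(1-3\eta)(1+\epsilon)\rho \tag{A.6}$$

outside probability $\exp(-cn\omega^{1/3})$. This is $o(e^{-M'})$, because $n\omega\ge cH$ and $H=o(n)$.

*Step 2: The two statistics $V$.* Let $A_r(u)=E\{\xi_i(u)|Y_i=r\}$. The kernel of $\Sigma_r$ is $A_r(u\wedge u')\{1-A_r(u\vee u')\}$. Both this kernel and the Brownian bridge kernel take values in $[0,1/4]$, and the latter has squared norm $1/90$. They differ by at most $|A_r(u)-u|+|A_r(u')-u'|$. Hence $\|\Sigma_r\|_{\mathrm{HS}}^2\le1/90+\|\nu_r\|+e_n$.

By Cauchy–Schwarz and (C1), $\sum_r\|\nu_r\|=o(R+\Omega_\xi)$. With (A.2), this gives $v\le R/45+o(R+\Omega_\xi)$. Apply Lemma A.3 to $\xi$, and to $\zeta$ after rescaling by means of $\|\zeta_i\|^2\le1/K$. Outside probability $Ce^{-x}$,

$$|V(\xi)-\Omega_\xi|\le\eta\Omega_\xi+(\sqrt{2/45}+\eta)\sqrt{Rx}+C_\eta x, \tag{A.7}$$

$$|V(\zeta)-\Omega_\zeta|\le\Omega_\zeta/2+C_0K^{-1}(\sqrt{Rx}+x), \tag{A.8}$$

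where $C_0$ is absolute. Inequality (A.7) defines the constant $C_\eta$ in (2.3).

*Step 3: Choice of constants.* Take $\eta$ small in terms of $\epsilon$, and $K\ge C_0/\eta$. Choose $R_0$ so that $R\ge R_0H$ implies $2C_\eta H\le\eta\rho$.

By Proposition 2.1(1) and compactness, there is a finite $\mathcal G$ such that $\min_{\mathcal G}\Phi_{a,b}\le(1+\eta)\rho$ whenever $R\le R_0H$. Choose $\gamma$ so that $2\gamma R\{1/a+1/(b-a)\}\le\eta\rho$ for all such $R$ and all pairs in $\mathcal G$. Finally, choose $B$ from Lemma A.4 for all these pairs.

*Step 4: Predictors in $\mathcal N$.* Here all the $\Omega$'s vanish. By (A.7) and (A.8), the events (2.3) and (2.4) have probability $O(e^{-L'})$. Since $T_{a,b}\le T(q^0)$, the same holds for (2.5), by (A.2), (A.3), and Markov's inequality. The expected number of retained members of $\mathcal N$ on $\mathcal E$ is thus $O(pe^{-L'})+o(1)=o(d)$.

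*Step 5: Active predictors.* We show that each is missed with probability $O(e^{-M'})$ on $\mathcal E$. This suffices, since $se^{-M'}\to0$. Assume (A.6), and assume (A.7) and (A.8) with $x=M'$.

If $R\ge R_0H$ and (2.3) fails, then Proposition 2.1(2) gives

$$(1-\eta)\Omega_\xi\le(\sqrt{2/45}+\eta)\sqrt R(\sqrt{L'}+\sqrt{M'})+C_\eta(L'+M')\le(1+7\eta)\rho.$$

This contradicts (A.6) for small $\eta$.

Now let $R<R_0H$, and take the best pair $(a,b)\in\mathcal G$. Let $P_r$ be the bin law of class $r$. Since $\|P_r-q\|_*\le1$, (A.2) gives, for every $q$,

$$\sum_rm_r\|P_r-q\|_*^2\ge(1-\eta)(\Omega_\chi+n_1\|q-q^0\|_*^2)-o(R).$$

Let $\mathcal B_0$ be a maximal $n^{-1/2}$-separated subset of $\mathcal B$. As $K$ is fixed, $\sum_{q\in\mathcal B_0}\exp(-cn\|q-q^0\|_*^2)\le C$. Apply (A.4) given the labels, and sum Markov's inequality over $\mathcal B_0$. Outside probability $Ce^{-M'}$,

$$\min_{q\in\mathcal B_0}T(q)\ge(1-\eta)\Omega_\chi+\{R\Lambda_K(a)-2\gamma R-M'\}/a. \tag{A.9}$$

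For $q,q'\in\mathcal B$, we have

$$\mathrm{KL}(\hat P\|q')-\mathrm{KL}(\hat P\|q)\le C|q-q'|^2+C|\hat P-q||q-q'|.$$

By Pinsker's inequality, for each fixed $t>0$ it follows that $T(q')\le(1+t)T(q)+tBR+C_t$ whenever $|q-q'|\le n^{-1/2}$. Both $t_{a,b}$ and $R$ are $O(\rho)$. So if (2.5) fails, taking $t$ small shows that the left side of (A.9) is at most $t_{a,b}+\eta\rho$. Then

$$(1-\eta)\Omega_\chi\le\Phi_{a,b}(R,L',M')+2\eta\rho\le(1+4\eta)\rho.$$

If (2.4) also fails, (A.8) gives $\Omega_\zeta\le C_1\eta\rho$ with $C_1$ absolute. Minkowski's inequality now yields

$$\Omega_\xi\le(\sqrt{\Omega_\chi}+\sqrt{\Omega_\zeta})^2\le(1+C_2\sqrt\eta)\rho,$$

with $C_2$ absolute. This again contradicts (A.6) for small $\eta$. □

In the remaining proofs, $m_r$ counts class $r$ in the full sample, and $\mathbf Y$ is the vector of labels.

**Lemma A.5.** Let $U_1,\dots,U_n\in[0,1]$ have the same ranks as the observations of $X$, and let $\hat F_r,\hat F$ be their empirical distribution functions. Put $W_r=m_r\|\hat F_r-u\|^2$ (zero for an empty class), $W=\sum_rW_r$, and $W_0=n\|\hat F-u\|^2$. Then

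$$\big|\{n\hat\omega+1/(12n)\}^{1/2}-W^{1/2}\big|\le W_0^{1/2}. \tag{A.10}$$

If the $U_i$ are iid uniform and independent of $\mathbf Y$, then

$$E(W\mid\text{ranks},\mathbf Y)=\frac{n^2}{n+1}\hat\omega+\frac16. \tag{A.11}$$

*Proof.* Let $S(u)=\sum_rm_r\{\hat F_r(u)-\hat F(u)\}^2$. Then $W=\int S+W_0$ and $\sum_iS(U_i)=n^2\hat\omega$. The function $S$ is constant between order statistics and vanishes outside their range. Uniform spacings have mean $1/(n+1)$ and are independent of the ranks, and $EW_0=1/6$. This gives (A.11).

Moving each $U_i$ to $U_i'=(\mathrm{rank}_i-1/2)/n$ turns $W$ into $n\hat\omega+1/(12n)$. The usual formula for the Cramér–von Mises statistic gives

$$W=\sum_i(U_i-c_i)^2+\sum_{m_r>0}(12m_r)^{-1},$$

where $c_i$ depends only on ranks and labels. It also gives $\sum_i(U_i-U_i')^2\le W_0$. The Euclidean triangle inequality proves (A.10). □

For the lower bounds we use product priors in the manner of Ingster and Suslina (2003), and tilted laws as in the theory of error exponents (Blahut 1974). Let the predictors be independent given $Y$. Inactive predictors are uniform on $[0,1]$. An active predictor has class densities

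$$f_r=1+(np_r)^{-1/2}\sum_{j\le J}\theta_{rj}\phi_j,$$

with $J$ fixed and $\max_r\sup|f_r-1|\to0$. The pooled density tends uniformly to one, so its index satisfies

$$n\omega(\theta)=\{1+o(1)\}\Big[\sum_{r,j}\lambda_j\theta_{rj}^2-\sum_j\lambda_j\Big(\sum_r\sqrt{p_r}\,\theta_{rj}\Big)^2\Big]. \tag{A.12}$$

Let $\mathbb P_0$ be the law of the labels and one inactive data column, with expectation $E_0$. Let $\ell_\theta$ be the likelihood ratio of an active column given the labels. For a prior $\Pi$, let $\mathbb P_\Pi$ be the joint law of the labels, $\theta$, and the column.

Let $\mathbb Q$ be another such joint law with the same label distribution, and let $\mathbb Q'$ be its marginal without $\theta$. Consider two properties, with limits in $\mathbb Q$-probability.

- **(N)** $L-\log(d\mathbb Q'/d\mathbb P_0)\to\infty$.
- **(A)** $\mathbb Q\{\omega(\theta)\ge\delta\}\to1$, and either $\mathbb Q=\mathbb P_\Pi$ or $M-\log(d\mathbb Q/d\mathbb P_\Pi)\to\infty$.

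Draw $\mathcal D$ uniformly among sets of size $s$. Draw the active parameters independently from $\Pi^*=\Pi(\,\cdot\mid\omega\ge\delta)$. This defines a prior on $\mathcal P(s,\delta)$.

**Lemma A.6.** Fix $t\in(0,1)$. Let $\mathcal A$ be an event for the labels and one column such that $\mathbb Q(\mathcal A|\mathbf Y)\ge t$ with probability tending to one.

(a) Under (N), with probability tending to one, at least $d$ inactive columns lie in $\mathcal A$.

(b) Under (A), with probability at least $t-o(1)$, some active column lies in $\mathcal A$.

(c) If one $\mathbb Q$ satisfies both (N) and (A), the conclusion of Theorem 2.2 holds.

*Proof.* Under (N), a change of measure gives $(p/d)\mathbb P_0(\mathcal A|\mathbf Y)\to\infty$ in probability. There are at least $p/2$ inactive columns, and they are independent given $\mathbf Y$. This proves (a).

For (b), note that $\Pi^*\ge\Pi$ on $\{\omega\ge\delta\}$. The conditional probability that a given active column lies in $\mathcal A$ is therefore either at least $t-o_P(1)$ or of larger order than $1/s$. Conditional independence gives (b).

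For (c), success requires $\mathcal D\subseteq\hat{\mathcal D}$ and $|\hat{\mathcal D}|\le s+d-1$. The posterior probability of $\mathcal D$ is proportional to $\prod_{k\in\mathcal D}\ell_k^*$, where $\ell^*=\int\ell_\theta\,d\Pi^*$. So the best set of this size consists of the largest $\ell_k^*$. Break ties with independent uniform variables, and choose an upper set $\mathcal A$ in this ordering with $\mathbb Q(\mathcal A|\mathbf Y)=t$.

With probability at least $1-t-o(1)$, there are $d$ inactive columns in $\mathcal A$ and an active column outside it. The best set then fails. Let $t\to0$. □

For $0\le a\le b<\pi^2/2$ with $b>0$, let $\Delta=\{\Lambda'(b)-\Lambda'(a)\}/(b-a)$, read as $\Lambda''(a)$ if $a=b$. Put $\sigma_j^2=(1-2a\lambda_j)/(1-2b\lambda_j)$, and define

$$I_0=\Lambda(a)-\Lambda(b)+(b-a)\Lambda'(b),\qquad I_1=\Lambda(a)-a\Lambda'(a)+a^2\Delta,\qquad\Upsilon=\sum_j\lambda_j\sigma_j^2.$$

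For $l_0,l_1>0$, the function $\Phi_{a,b}(1,l_0,l_1)$ diverges at the boundary of its domain and has an interior minimizer. Setting its two partial derivatives to zero gives

$$I_0=l_0,\qquad I_1=l_1,\qquad b\Delta=\rho(1,l_0,l_1). \tag{A.13}$$

If only $l_1$ vanishes, monotonicity of $\Gamma$ places the minimizer on $a=0$. If only $l_0$ vanishes, it places the minimizer on $a=b$. Differentiating along these edges gives (A.13) again.

**Lemma A.7.** Assume (C1) and $R\to\infty$. Fix $(a,b)$ as above and $t>0$. There are $\Pi$ and $\mathbb Q$ such that, with $\mathbb Q$-probability tending to one, the coordinates of

$$R^{-1}\Big(\log\frac{d\mathbb Q'}{d\mathbb P_0},\ \log\frac{d\mathbb Q}{d\mathbb P_\Pi},\ n\omega(\theta),\ n\hat\omega\Big)$$

are within $t$ of $(I_0,I_1,b\Delta,\Upsilon)$. Moreover, $\mathbb Q'=\mathbb P_0$ if $a=b$, and $\mathbb Q=\mathbb P_\Pi$ if $a=0$.

*Proof.* Put $z_j=2b\lambda_j$, $w_j=2a\lambda_j$, and $\beta=a/b$, and set

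$$k_j=\frac{z_j}{1-w_j},\qquad v_j=\frac{z_j}{(1-z_j)(1-w_j)}.$$

Under $\Pi$, let the $\theta_{rj}$ be independent $N(0,v_j)$ variables conditioned on $|\theta_{rj}|\le\bar\theta$. On the cube $[-\bar\theta,\bar\theta]^J$, let $\nu(d\theta)=\exp\{\sum_j(1-1/k_j)\theta_j^2/2\}\,d\theta$.

Let $\ell_{\theta,r}$ be the likelihood ratio in class $r$, and put $\bar\ell_r=\int\ell_{\theta,r}\,d\nu$. Given the labels, let the classes be independent under $\mathbb Q$, with laws proportional to

$$\nu(d\theta)\,\ell_{\theta,r}\,\bar\ell_r^{-\beta}\,d\mathbb P_0.$$

The last assertion of the lemma follows directly.

*The Gaussian analogue.* Replace $\ell_{\theta,r}$ by $\exp(\theta^{\mathrm T}x-|\theta|^2/2)$, with $x\sim N(0,I_J)$ under the null. When $\bar\theta=\infty$, we have $\bar\ell\propto\exp(\sum_jk_jx_j^2/2)$. Completing squares shows that the tilted law has independent coordinates with

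$$\theta_j\sim N(0,v_j),\qquad x_j|\theta_j\sim N\{(1-w_j)\theta_j,\ 1-w_j\},\qquad x_j\sim N(0,\sigma_j^2).$$

The means of the two log density ratios and of $\sum_j\lambda_j\theta_j^2$ are the partial sums, over $j\le J$, of

$$\tfrac12\sum_j(\sigma_j^2-1-\log\sigma_j^2)=I_0,\qquad\tfrac12\sum_j\{w_j^2v_j-w_j-\log(1-w_j)\}=I_1,\qquad\sum_j\lambda_jv_j=b\Delta.$$

As $\bar\theta\uparrow\infty$, the truncated $\bar\ell$ increases to its untruncated value and is locally bounded below, with $\log\bar\ell\ge-C(1+|x|)$. Also $E(\theta_j^2|x)\le k_j^2x_j^2+k_j$. Dominated convergence therefore applies to these means and to $Ex_j^2$. Fix $J$ and then $\bar\theta$ so large that the three means, and $\sum_{j\le J}\lambda_jEx_j^2+\sum_{j>J}\lambda_j$, are within $t/2$ of their targets. By symmetry, $E\theta_j=Ex_j=0$.

*The actual sample.* Put $\bar m_r=m_r/(np_r)$ and $\mathbb G_r=\sqrt{m_r}(\hat F_r-u)$. Under $\mathbb P_0$, as $np_r\to\infty$ and $\bar m_r\to1$, the process $\mathbb G_r$ converges in law in $L^2[0,1]$ to $\sum_j\sqrt{2\lambda_j}\,x_j\sin(\pi ju)$. Jointly with it, $\log\ell_{\theta,r}$ converges to $\theta^{\mathrm T}x-|\theta|^2/2$, uniformly on the cube.

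For every fixed real $y$, $\int f_r^y=1+O\{1/(np_r)\}$. Hence every fixed positive or negative moment of $\ell_{\theta,r}$ and $\bar\ell_r$ is at most $Ce^{C\bar m_r}$. The moments of $W_r=\|\mathbb G_r\|^2$ are bounded by Lemma A.1(a).

By uniform integrability, the conditional $\mathbb Q$-means of the classwise log density ratios, and of $\theta_{rj}$, $\theta_{rj}^2$, $\mathbb G_r$, and $W_r$, converge to their Gaussian counterparts. Their conditional second moments are at most $Ce^{C\bar m_r}$. Uniformly in $r$, we have $\bar m_r\to1$ in probability and $Ee^{C\bar m_r}=O(1)$ for each $C$. Thus the conditional means converge in $L^1$ over the labels, uniformly in $r$. Chebyshev's inequality, given the labels, yields the law of large numbers over classes.

Finally, the limiting means of $\theta_{rj}$ and $\mathbb G_r$ vanish. With conditional expectations throughout,

$$E\Big(\sum_r\sqrt{p_r}\theta_{rj}\Big)^2\le\bar\theta^2+\sum_r(E\theta_{rj})^2,\qquad EW_0\le\sum_r\frac{m_r}nEW_r+\sum_r\|E\mathbb G_r\|^2,$$

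and both bounds are $o_P(R)$. Now apply (A.12) and (A.10). □

**Proof of Theorem 2.2.** We verify (N) and (A). Put $\eta=\epsilon/3$. Passing to subsequences, assume that $R/H$ converges in $[0,\infty]$ and that $\sqrt L/h\to\alpha\in[0,1]$.

*Case 1: $R/H$ has a finite positive limit.* Let $(L,M)/R\to(l_0,l_1)$. Choose $(a,b)$ from (A.13) for the pair $(1-\eta)(l_0,l_1)$. Then $b\Delta\ge(1-\eta)\rho(1,l_0,l_1)$, while $\rho/R\to\rho(1,l_0,l_1)$. Lemma A.7 with small $t$ gives both properties.

In the other two cases, put $\Theta=(1-\eta)h^2$. We construct $\Pi$ so that $\ell=\int\ell_\theta\,d\Pi$ satisfies

$$\log E_0(\ell^t|\mathbf Y)=\{t(t-1)+o_P(1)\}\Theta,\qquad-1\le t\le2. \tag{A.14}$$

*Case 2: $R/H\to0$.* Split the classes into two groups with probabilities $w$ and $1-w$, each at least $(1-\max_rp_r)/2$. Take $f_r=1+a_r\phi_1$, where $a_r$ is constant on each group, $\sum_rp_ra_r=0$, and $n\sum_rp_ra_r^2=2\Theta$. By (C3), $\max_r|a_r|\to0$.

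Let $\Pi$ be the point mass at this alternative. Expanding $\log\int f_r^t$ gives (A.14), because $\sum_rm_ra_r^2=2\Theta\{1+o_P(1)\}$. Also $n\omega=2\Theta/\pi^2\ge n\delta$ for large $n$.

*Case 3: $R/H\to\infty$.* Put $s_J=\sum_{j\le J}\lambda_j^2$ and $z=2\{\Theta/(Rs_J)\}^{1/2}$, so that $z\to0$. Let $\theta_{rj}=\pm\sqrt{z\lambda_j}$, with independent fair signs.

The first sum in (A.12) equals $2\sqrt{R\Theta s_J}$. By Hoeffding's inequality, the second is at most $\eta$ times the first, outside prior probability $2Je^{-\eta R/2}$. Since $s_J\to1/90$, for a large fixed $J$ and large $n$ we have

$$\Pi\{\omega(\theta)<\delta\}\le2Je^{-\eta R/2}. \tag{A.15}$$

Write $\ell=\prod_r\ell_r$, and condition on the labels. For an independent copy $\theta'$ of $\theta$,

$$E_0(\ell_r-1)^2=E\Big(1+\frac{\theta_r^{\mathrm T}\theta_r'}{np_r}\Big)^{m_r}-1=\frac{m_r(m_r-1)}{2(np_r)^2}z^2s_J+O(z^4e^{C\bar m_r}).$$

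Next, $E_0(\ell_r-1)^4$ is a polynomial in $\sqrt z$, and by symmetry of the signs it is divisible by $z^4$. For complex $\sqrt z$ in the unit disk, a product of at most four of the densities integrates to $1+O\{1/(np_r)\}$. So this polynomial is bounded there by $Ce^{C\bar m_r}$. The Schwarz lemma gives $E_0(\ell_r-1)^4\le Cz^4e^{C\bar m_r}$.

Jensen's inequality gives $\ell_r\ge e^{-Cz\bar m_r}$. A Taylor expansion now yields

$$\log E_0\ell_r^t=t(t-1)\frac{m_r(m_r-1)}{4(np_r)^2}z^2s_J+O(z^3e^{C\bar m_r}).$$

Summing over $r$ proves (A.14), since $\sum_rm_r(m_r-1)/(np_r)^2=R\{1+o_P(1)\}$ and $\sum_re^{C\bar m_r}=O_P(R)$.

*Completion of Cases 2 and 3.* Let $d\mathbb Q/d\mathbb P_\Pi=\ell^{\alpha-1}/E_0(\ell^\alpha|\mathbf Y)$. Chernoff's bound and (A.14) near $t=\alpha$ show that $\Theta^{-1}\log\ell\to2\alpha-1$ under $\mathbb Q$. Therefore

$$\log\frac{d\mathbb Q'}{d\mathbb P_0}=\{\alpha^2+o_P(1)\}\Theta,\qquad\log\frac{d\mathbb Q}{d\mathbb P_\Pi}=\{(1-\alpha)^2+o_P(1)\}\Theta.$$

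If $\alpha>0$, the first quantity is $\{1-\eta+o_P(1)\}L$. If $\alpha=0$, then $\mathbb Q'=\mathbb P_0$. If $\alpha<1$, the second quantity is $\{1-\eta+o_P(1)\}M$, and $M\to\infty$. If $\alpha=1$, then $\mathbb Q=\mathbb P_\Pi$.

In Case 3, (A.15) also gives $\mathbb Q(\omega<\delta)\le o(1)+2Je^{H-\eta R/2}\to0$. Thus (N) and (A) hold in all cases, and Lemma A.6(c) applies. □

**Proof of Theorem 2.3.** Write $\hat T=n^2\hat\omega/(n+1)-(R^+-1)/6$, and take $U_i=F(X_i)$ in Lemma A.5.

*Predictors in $\mathcal N$.* By (A.11) and Jensen's inequality,

$$E(e^{t\hat T}|\mathbf Y)\le\prod_{r:\,m_r>0}E(e^{t(W_r-1/6)}|\mathbf Y).$$

We first show that $Ee^{tW_r}$ is bounded in $m_r$ for each $t<\pi^2/2$. Bin the uniform variables into $K$ equal intervals, and define $G$ and $\zeta_i$ from these bins, with $q$ uniform. For any $y>0$, Lemma A.2 gives

$$W_r\le(1+y)\frac{2G}{\pi^2}+(1+y^{-1})\frac{\|\sum_{Y_i=r}\zeta_i\|^2}{m_r},\qquad E\zeta_i=0,\quad\|\zeta_i\|^2\le\frac1K.$$

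Take $y$ small and then $K$ large. Hölder's inequality and Lemma A.1(a,b) give the bound.

By weak convergence and uniform integrability, the second derivative of $\log Ee^{t(W_r-1/6)}$ converges to $\Lambda''(t)$ as $m_r\to\infty$, uniformly on $[0,(1-\epsilon/8)\pi^2/2]$. It is bounded there for all $m_r$. The function and its first derivative vanish at zero, and $\Lambda(t)-t/6\ge t^2/90$. So on $\mathcal E$, uniformly on this interval,

$$\log E(e^{t\hat T}|\mathbf Y)\le\{1+o(1)\}R\{\Lambda(t)-t/6\}.$$

Take $t=(1-\epsilon/8)b$, where $b$ is the minimizer in Proposition 2.1(3). Markov's inequality bounds the conditional selection probability by $e^{-(1+\epsilon/4)L}=o(d/p)$. This proves the second claim.

*Active predictors.* Let $F_r$ now be the class distribution function of $U_i$. Put $D_r=F_r-u$, $\Omega=n\omega$, and $S_r=m_r(\hat F_r-F_r)$. For a nonempty class,

$$W_r=m_r\|D_r\|^2+2\langle D_r,S_r\rangle+\|S_r\|^2/m_r.$$

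Given the labels, the last terms are independent and uniformly subexponential. Their means $\int F_r(1-F_r)\,du$ are within $\|D_r\|$ of $1/6$, and $\sum_r\|D_r\|\le\sqrt{\Omega\Xi}$. Treat the first two terms as in Lemma A.3. For $x\ge1$, outside probability $Ce^{-x}$,

$$|W-R^+/6-\Omega|\le\sqrt{\Omega\Xi}+C\{\sqrt{(\Omega+R)x}+x\},\qquad W_0\le Cx.$$

Since $\Xi\le R$ for large $n$, we also have $W\le C(\Omega+R+x)$. By (A.10), $n\hat\omega\ge W-2\sqrt{WW_0}-1$. Therefore

$$\hat T\ge(1-\epsilon/8)\Omega-C'(\Xi+\sqrt{Rx}+x).$$

Take $x=c\min(n\delta,n^2\delta^2/R)$, with $c$ so small that $C'(\sqrt{Rx}+x)\le\epsilon n\delta/16$. This $x$ exceeds one for large $n$. If $C\ge2C'$ in the hypothesis, then $\hat T>(1+\epsilon/2)\rho_0$. A union bound over $\mathcal D$ gives (2.6). □

**Proof of Theorem 2.4.** Let $(L,M)/R\to(l_0,l_1)$. For small $t>0$, choose from (A.13) a pair $(a_t,b_t)$ for $((1+\sqrt t)l_0,(1-t)l_1)$, and a pair $(0,b_t^0)$ for $((1-t)l_0,0)$. Along a sequence $t\to0$, these converge to $(a,b)$ with $0<a<b<\pi^2/2$, and to $(0,b^0)$ with $0<b^0<\pi^2/2$. Both limits have $I_0=l_0$.

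The function $y\mapsto b^0\lambda_jy-(y-1-\log y)/2$ is uniquely maximized at $y=1/(1-2b^0\lambda_j)$. Since $ab^0\ne0$, these maximizers cannot equal $(1-2a\lambda_j)/(1-2b\lambda_j)$ for every $j$. Summing over $j$ gives $\Upsilon(a,b)<\Upsilon(0,b^0)$. Furthermore,

$$\rho\{1,(1+\sqrt t)l_0,(1-t)l_1\}\ge\rho(1,l_0,l_1)+\frac{\sqrt t\,l_0}{b_t-a_t}-\frac{tl_1}{a_t}.$$

We can therefore fix $t$, $\epsilon_0>0$, and $y$ so that the left side exceeds $(1+2\epsilon_0)\rho(1,l_0,l_1)$ and $\Upsilon(a_t,b_t)<y<\Upsilon(0,b_t^0)$.

Lemma A.7 gives a law satisfying (A) from $(a_t,b_t)$, and a law satisfying (N) from $(0,b_t^0)$. Use the prior belonging to the first. By Lemma A.6(a,b), with probability tending to one, at least $d$ inactive predictors have $n\hat\omega_k>yR$ and some active predictor has $n\hat\omega_k<yR$. No cutoff can then satisfy (2.1). □

## REFERENCES

Abramovich, F., and Pensky, M. (2019), "Classification With Many Classes: Challenges and Pluses," *Journal of Multivariate Analysis*, 174, 104536.

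Agrawal, R. (2020), "Finite-Sample Concentration of the Multinomial in Relative Entropy," *IEEE Transactions on Information Theory*, 66, 6297–6302.

Anderson, T. W., and Darling, D. A. (1952), "Asymptotic Theory of Certain 'Goodness of Fit' Criteria Based on Stochastic Processes," *The Annals of Mathematical Statistics*, 23, 193–212.

Blahut, R. E. (1974), "Hypothesis Testing and Information Theory," *IEEE Transactions on Information Theory*, 20, 405–417.

Butucea, C., Ndaoud, M., Stepanova, N., and Tsybakov, A. B. (2018), "Variable Selection With Hamming Loss," *The Annals of Statistics*, 46, 1837–1875.

Butucea, C., and Stepanova, N. (2017), "Adaptive Variable Selection in Nonparametric Sparse Additive Models," *Electronic Journal of Statistics*, 11, 2321–2357.

Cheng, G., Li, X., Lai, P., Song, F., and Yu, J. (2017), "Robust Rank Screening for Ultrahigh Dimensional Discriminant Analysis," *Statistics and Computing*, 27, 535–545.

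Cui, H., Li, R., and Zhong, W. (2015), "Model-Free Feature Screening for Ultrahigh Dimensional Discriminant Analysis," *Journal of the American Statistical Association*, 110, 630–641.

Cui, H., and Zhong, W. (2018), "A Distribution-Free Test of Independence and Its Application to Variable Selection," arXiv:1801.10559.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Gupta, S., and Price, E. (2022), "Sharp Constants in Uniformity Testing via the Huber Statistic," arXiv:2206.10722.

He, S., Ma, S., and Xu, W. (2019), "A Modified Mean-Variance Feature-Screening Procedure for Ultrahigh-Dimensional Discriminant Analysis," *Computational Statistics & Data Analysis*, 137, 155–169.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

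Jha, S., Muralimohan, R., Athauda Arachchi, P., and Bhattacharjee, A. (2026), "Cluster-Based Dimensionality Reduction by Nonparametric Distributional Screening," arXiv:2609.06854.

Jourdain, B. (2012), "Equivalence of the Poincaré Inequality With a Transport-Chi-Square Inequality in Dimension One," arXiv:1206.5931.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Mai, Q., and Zou, H. (2013), "The Kolmogorov Filter for Variable Screening in High-Dimensional Binary Classification," *Biometrika*, 100, 229–234.

Massart, P. (1990), "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *The Annals of Probability*, 18, 1269–1283.

Moryoussef, G., and Kipnis, A. (2026), "Multiclass Classification With Rare Useful Features: Fundamental Limits and the Optimality of Diversity Pursuit Higher Criticism Thresholding," arXiv:2611.02255.

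Nikitin, Y. (1995), *Asymptotic Efficiency of Nonparametric Tests*, Cambridge: Cambridge University Press.

Otto, F., and Villani, C. (2000), "Generalization of an Inequality by Talagrand and Links With the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 173, 361–400.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

Sang, Y., and Dang, X. (2023), "Grouped Feature Screening for Ultrahigh-Dimensional Classification via Gini Distance Correlation," arXiv:2304.08605.

Yan, X., Tang, N., Xie, J., Ding, X., and Wang, Z. (2018), "Fused Mean–Variance Filter for Feature Screening," *Computational Statistics & Data Analysis*, 122, 18–32.
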